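\documentclass[aps,10pt,twocolumn,amsmath,amssymb,physrev,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Real}{\mathbb R}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\T}{\mathsf T}
\newcommand{\Err}{\mathcal E}
\newcommand{\es}{\epsilon_*}

\begin{document}

\title{The Memory Cost of Storing Noisy Examples with Local Incremental Rules\\ in Hopfield-like Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The population pseudo-inverse rule of Benedetti et al.\ is a local and incremental way to store correlated examples at extensive load. We determine, up to constant factors, how much memory a synapse needs for any such rule. A network of $N$ neurons is shown $K$ examples of quality $\rho$ for each of $M\le N$ archetypes, with $K$ and $\rho$ fixed. Each synapse is an arbitrary automaton with $b\ge C_0\log_2 N$ bits that sees the labels and the activity of its own two neurons. The error is the expected fraction of unstable bits in the examples. If $(K-1)\rho^2<1$, logarithmic memory gives small error at extensive load. If $(K-1)\rho^2\ge1$ and the examples are shown once in random order, the capacity at small error is of order $\min\{N,\sqrt{Nb}\}$, so an extensive load requires order $N$ bits per synapse. For $\sqrt{Nb}\ll M\ll N$ the optimal error converges to the value of a finite optimization problem. For large $K$ this value approaches the error made by replacing every example with its archetype. If only $W$ families are mixed at a time, and each session is shown $R$ times in the same order, the capacity is of order $N\min\{1,Rb/W\}$.
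\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Attractor neural networks are a standard setting in which to ask what simple synapses can learn. In the Hopfield model~\cite{Hopfield,AGS} the couplings are set by Hebb's rule, which has two appealing properties. It is local, because a synapse uses only the activity of the two neurons that it joins. It is incremental, because a pattern can be discarded once it has been seen. A counter with $O(\log N)$ bits at each synapse then stores a number of independent patterns proportional to the number $N$ of neurons.

Correlated patterns are harder. Suppose that they come in families, each made of $K$ noisy examples with overlap $\rho$ with a hidden archetype. Hebb's rule destabilizes the examples when $(K-1)\rho^2>1$ and favors their mixtures~\cite{FT,Fontanari}. The pseudo-inverse rule~\cite{PGD,KS} keeps them stable, but is not local. Benedetti, Dotsenko, Fischetti, Marinari and Oshanin~\cite{source} proposed to invert the expected correlation matrix in place of the empirical one. Their replica analysis finds that the examples are retrieved up to the usual Hopfield capacity, and that they coexist with states close to the archetypes. They emphasize that the rule is local and allows incremental learning. They also suggest that the family labels it needs could come from showing related examples close together in time.

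Their rule is incremental in the sense that the coefficients of the old examples do not depend on the realization of a new one. To carry out an update, however, a synapse needs the sum of the earlier examples of the same family at each of its ends. When the families are mixed in time, order $N$ such sums must be kept. One might hope that a different local rule achieves similar storage with the small memory of a Hebbian synapse.

In this paper we prove that no such rule exists. We let every synapse run an arbitrary algorithm with $b$ bits of memory, and we give it all the labels for free. We measure storage by the expected fraction of bits of the examples that are unstable. For fixed $K$ and $\rho$, at most $N$ families, and $b$ at least a constant times $\log N$, the results are as follows.
\begin{itemize}
\item The condition $(K-1)\rho^2=1$ is a threshold for all local incremental rules. Below it, $O(\log N)$ bits give small error at a small extensive load. At and above it, one pass in random order stores order $\min\{N,\sqrt{Nb}\}$ families with small error, and no more.
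\item When the number of families is much larger than $\sqrt{Nb}$, the error is asymptotically at least an explicit constant $\es(K,\rho)$, which is attained at vanishing load. As $K\to\infty$ it tends to $(1-\rho)/2$, the distance from an example to its archetype.
\item Above the threshold, if $W$ families are mixed at a time and each session is shown $R$ times in the same order, a small extensive load needs $Rb$ of order $W$. Grouping related examples in time therefore matters even when the labels are known.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:model} defines the model. Section~\ref{sec:lower} states the lower bound, which is our main result. Section~\ref{sec:floor} describes $\es$, and Sec.~\ref{sec:upper} gives rules that match the bound. Complete proofs are in the Appendices.

\section{Related Work}
\label{sec:related}

Hebbian storage of noisy examples goes back to Refs.~\cite{FT,Fontanari}, and its capacity and dynamics are still being studied~\cite{Stojnic,CK}. The classical rules for hierarchical patterns correct Hebb's rule with the help of the ancestors or of family averages~\cite{PV,CKH,Gutfreund}. Like Ref.~\cite{source}, these works analyze particular rules and do not charge for the memory used during learning.

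The limits of synapses with finitely many states have been studied since Amit and Fusi~\cite{AF}; see Refs.~\cite{BF,MRZ}. Lahiri and Ganguli~\cite{LG} proved bounds valid for a whole class of Markov synapses. This literature mainly concerns the forgetting of independent patterns, for which polynomially many states already give extensive capacity. The obstruction found here comes from correlations, and persists until the number of states is exponential in $N$.

Memory lower bounds are known for streaming learners that detect correlations~\cite{Shamir}, learn from a mixture of subpopulations~\cite{BBS}, or learn a sequence of tasks~\cite{CPP}. They bound the total memory of one learner. In our setting the total memory, about $N^2b$ bits, can exceed the size of the whole training set, so locality is essential.

Two of our tools are borrowed. Lemma~\ref{lem:comm} is in substance the Fisher information bound of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} for estimating a correlation with limited communication; see also Ref.~\cite{GSTW}. We include a short proof. Lemma~\ref{lem:game} adapts the forbidden-subgraph argument for parallel repetition of games with independent questions~\cite{Erdos,CCL,HHR}. The main new step is the reduction from an arbitrary network of finite-memory synapses to such a game. We know of no earlier capacity bound for correlated patterns that covers all local rules with a given memory.

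\section{Model Description}
\label{sec:model}

The data are those of Ref.~\cite{source}. Fix $K\ge2$ and $0<\rho<1$, and put $q=\rho^2$ and $p=(1-\rho)/2$. There are $N\ge2$ neurons and $M$ families. Example $a\in\{1,\dots,K\}$ of family $\gamma$ is
\begin{equation}
\xi_i^{\gamma a}=\eta_i^\gamma\zeta_i^{\gamma a},
\end{equation}
where all the $\eta_i^\gamma$ and $\zeta_i^{\gamma a}$ are independent signs, with means $0$ and $\rho$ respectively. The load is $\alpha=KM/N$. The vector $\xi_i^\gamma\in\{\pm1\}^K$ has law $\mu=(\mu_++\mu_-)/2$, where
\begin{equation}
\mu_\pm(z)=\prod_{a=1}^K\frac{1\pm\rho z_a}{2},
\end{equation}
and covariance $B=(1-q)I+q\one\one^\T$. Up to normalization, the population rule of Ref.~\cite{source} is $J_{ij}=\sum_\gamma J_{ij}^\gamma$, with
\begin{align}
J^\gamma_{ij}&=(\xi_i^\gamma)^\T B^{-1}\xi_j^\gamma\nonumber\\
&=\frac1{1-q}\Big[\sum_a\xi_i^{\gamma a}\xi_j^{\gamma a}-\frac{q\,S_i^\gamma S_j^\gamma}{1+(K-1)q}\Big]
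\label{eq:pop}
\end{align}
and $S_i^\gamma=\sum_a\xi_i^{\gamma a}$.

\emph{Schedule.} Let $W$ divide $M$. The families are divided into consecutive \emph{sessions} of $W$ families. The $KW$ examples of a session are listed in uniformly random order, independently of the data. This list is shown $R\ge1$ times before the next session begins. The case $W=1$ presents one family at a time. The case $W=M$, $R=1$ is one pass through the shuffled training set.

\emph{Rules.} In a \emph{local rule with $b$ bits}, each ordered pair $i\ne j$ has a state $s_{ij}\in\{0,1\}^b$, initially zero. When example $(\gamma,a)$ is shown at time $t$,
\begin{equation}
s_{ij}\leftarrow F_{ijt}\big(s_{ij},\xi_i^{\gamma a},\xi_j^{\gamma a}\big).
\end{equation}
At the end the coupling is $J_{ij}=G_{ij}(s_{ij})\in\Real$. Neuron $i$ may also have a bias $\theta_i$ that is any function of all the example bits at site $i$. All these functions are arbitrary. They may depend on the parameters and on the entire schedule, including the labels. The couplings need not be symmetric. A randomized rule is a mixture of such rules, so our lower bound applies to it too. Memory held in the neurons is also covered. If each neuron has $b$ bits driven by its own activity and readable by its synapses, then a synapse with $3b$ bits can simulate both of its neurons.

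\emph{Error.} When the network is placed in example $(\gamma,a)$, the field on neuron $i$ is
\begin{equation}
h_i^{\gamma a}=\theta_i+\sum_{j\ne i}J_{ij}\xi_j^{\gamma a}.
\end{equation}
For $z\in\{\pm1\}^K$ and $h\in\Real^K$, let $\ell(z,h)$ be the fraction of indices $a$ with $z_ah_a\le0$. The error of a rule is
\begin{equation}
\frac1{NM}\sum_{i,\gamma}\E\,\ell(\xi_i^\gamma,h_i^\gamma),
\end{equation}
where the expectation is over the data and the schedule. A vanishing field counts as an error, since otherwise $J=0$ would store everything. We write $\Err=\Err(N,M,W,R,b)$ for the infimum of the error over all local rules with $b$ bits.

\section{A Lower Bound for All Local Rules}
\label{sec:lower}

The simplest local rules treat each example separately:
\begin{equation}
J_{ij}=\sum_{\gamma,a}\Lambda_a(\xi_i^{\gamma a})\,\xi_j^{\gamma a},
\label{eq:additive}
\end{equation}
with functions $\Lambda_a:\{\pm1\}\to\Real$. We call them \emph{additive}. Hebb's rule is the case $\Lambda_a(z)=z$. Write $\Lambda(z)=(\Lambda_1(z_1),\dots,\Lambda_K(z_K))$. At vanishing load, an additive rule has $h_i^\gamma\approx NB\Lambda(\xi_i^\gamma)$. This suggests the definition
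\begin{equation}
\es(K,\rho)=\min_{\Lambda_1,\dots,\Lambda_K}\ \E_{z\sim\mu}\,\ell\big(z,B\Lambda(z)\big).
\label{eq:floor}
\end{equation}
The minimum exists because the expectation takes finitely many values. The population rule is not subject to this limit: it replaces $\Lambda(z)$ by $B^{-1}z$, each component of which depends on the whole family. Our main theorem says that a synapse with little memory cannot profit from such a dependence.

\begin{theorem}
\label{thm:lower}
For every $K\ge2$, $0<\rho<1$ and $\delta>0$ there is a constant $C_\delta$ with the following property. If $M\le N$, $b\ge\log_2N$ and
\begin{equation}
MW\ge C_\delta\,NRb,
\end{equation}
then $\Err\ge\es-\delta$.
\end{theorem}

\subsection{Structure of the argument}

A bound for one synapse is not enough. The $N-1$ synapses of a neuron can specialize on different families, and together they have room for all the example bits $x$ of that neuron. The proof uses the fact that their outputs are added, along with their noise. It has three steps.

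First, we write the field as a signal, which depends on $x$, plus a noise that has the same law for all examples (Appendix~\ref{app:noise}). The noise makes small changes of the signal irrelevant. No assumption on the distribution of the couplings is needed.

Second, we cut each session into a fixed number of time segments. Information crosses the boundary of a segment only through the $b$-bit state. We deduce that the signal of family $\gamma$ is close to $B\lambda^\gamma$, where $\lambda_a^\gamma$ is determined by the part of $x$ in the segment containing example $(\gamma,a)$ and by $O(NRb/M)$ further bits per session (Appendix~\ref{app:signal}).

Third, we view the segments as players who cannot communicate and who play the game in Eq.~\eqref{eq:floor} once for each family. They beat $\es$ by a fixed amount only with probability exponentially small in $W$. When $NRb/M\ll W$, the further bits cannot make up for this (Appendix~\ref{app:game}).

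\section{Analytical Characterization of the Error Floor}
\label{sec:floor}

We now ask when $\es$ is positive, and how large it is.

\begin{proposition}
\label{prop:floor}
If $(K-1)\rho^2<1$, then $\es=0$. If $(K-1)\rho^2\ge1$, then
\begin{equation}
\es\ge\frac{p(1-p)^{K-1}}{2K}.
\end{equation}
Moreover $|\es-p|\le C_\rho/\sqrt K$, where $C_\rho$ depends only on $\rho$.
\end{proposition}

The proof is in Appendix~\ref{app:floor}. Both parameter sets plotted in Ref.~\cite{source}, namely $K=4$ with $\rho=0.75$ or $0.8$, lie above the threshold. For the first of them $\es>0.01$.

The limit $p$ has a simple meaning. A network that ignored the individual examples and always returned the correct archetype would make an error $p$. For large $K$, and beyond the capacity in Theorem~\ref{thm:lower}, no local rule reproduces the examples appreciably better than that.

\section{Comparison with Explicit Learning Rules}
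\label{sec:upper}

Both the scale and the error level in Theorem~\ref{thm:lower} are attained. For the scale we dilute the population rule. A synapse with $b$ bits can follow the sums $S_i^\gamma,S_j^\gamma$ for order $b$ families during one pass. We assign different families to different synapses, and each synapse adds up the terms~\eqref{eq:pop} of its own families only.

\begin{theorem}
\label{thm:upper}
There are constants $C_0\ge1$ and $C$, depending only on $K$ and $\rho$, such that for $M\le N$ and $b\ge C_0\log_2N$,
\begin{align}
\Err&\le C\Big(\frac MN+\frac{MW}{NRb}\Big),\label{eq:up1}\\
\Err&\le\es+C\,\frac MN.\label{eq:up2}
\end{align}
The bound~\eqref{eq:up1} is achieved by a symmetric rule without biases. If this network is placed in archetype $\gamma$, or in a new example of it, the same expression bounds the expected fraction of sites at which $S_i^\gamma\ne0$ and the field fails to have the sign of $S_i^\gamma$.
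\end{theorem}

The proof is in Appendix~\ref{app:upper}. The last statement shows that the diluted rule also generalizes: one update from a new example returns the majority vote of the stored ones, apart from ties and a small error. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the capacity at once.

\begin{corollary}
\label{cor:cap}
Let $(K-1)\rho^2\ge1$ and $0<\epsilon<\es$. There are $c_1,c_2>0$, depending only on $K,\rho,\epsilon$, such that for $M\le N$ and $b\ge C_0\log_2N$,
\begin{align}
\Err\le\epsilon\quad&\text{if}\quad M\le c_1N\min\{1,Rb/W\},\\
\Err>\epsilon\quad&\text{if}\quad M\ge c_2N\min\{1,Rb/W\}.
\end{align}
Moreover $\Err\to\es$ whenever $M/N\to0$ and $NRb/(MW)\to0$.
\end{corollary}

For a fully shuffled training set, $W=M$, the capacity is therefore
\begin{equation}
M\asymp\min\{N,\sqrt{NRb}\}.
\end{equation}
One pass with $b\asymp\log N$ stores only order $\sqrt{N\log N}$ families. A load $\alpha$ requires $Rb\ge c\,\alpha^2N$ with $c>0$. At fixed $\alpha$ this means order $N$ bits with one pass, or order $N/\log N$ passes with logarithmic memory. The direct implementation of the population rule keeps all $M$ pairs of sums, so its memory is optimal up to a factor independent of $N$. In contrast, $O(\log N)$ bits and one pass suffice when the families are presented one at a time.

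\section{Conclusions}
\label{sec:conclusions}

Once $(K-1)\rho^2\ge1$, a local rule cannot keep an extensive number of shuffled examples stable unless memory times repetition is of order $N$. For one pass, the family sums kept by the rule of Ref.~\cite{source} are thus a necessary cost, whether they are held in the synapses or in the neurons. Presenting related examples together, which was suggested there as a source of labels, removes this cost. Corollary~\ref{cor:cap} gives the rate at which grouping, repetition and memory replace one another.

The results have three limitations. First, they concern the stability of the examples under one update. They do not exclude trajectories that leave an example and later return near it, as has been observed with nonmonotonic neurons~\cite{CK}. Second, locality is meant as in Ref.~\cite{source}. Rules that read the total field on a neuron, such as that of Ref.~\cite{DO}, receive information from other synapses and are not covered. Third, $K$ and $\rho$ are fixed, our constant $C_\delta$ is very large, and repeated passes use the same order. We do not know whether reshuffling between passes can increase the capacity.

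\begin{thebibliography}{99}
\bibitem{Hopfield} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
\bibitem{AGS} D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. \textbf{55}, 1530 (1985).
\bibitem{FT} J. F. Fontanari and W. K. Theumann, J. Phys. France \textbf{51}, 375 (1990).
\bibitem{Fontanari} J. F. Fontanari, J. Phys. France \textbf{51}, 2421 (1990).
\bibitem{PGD} L. Personnaz, I. Guyon, and G. Dreyfus, J. Physique Lett. \textbf{46}, 359 (1985).
\bibitem{KS} I. Kanter and H. Sompolinsky, Phys. Rev. A \textbf{35}, 380 (1987).
\bibitem{source} M. Benedetti, V. Dotsenko, G. Fischetti, E. Marinari, and G. Oshanin, Inferring concepts from noisy examples in Hopfield-like neural networks, arXiv:2602.01393.
\bibitem{Stojnic} M. Stojnic, Capacity of the Hopfield-Hebbian dynamics with correlated patterns, arXiv:2610.38437.
\bibitem{CK} A. Callegaris and Y. Kabashima, Dynamical mean-field theory for associative memory with block-correlated patterns, arXiv:2610.40060.
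\bibitem{PV} N. Parga and M. A. Virasoro, J. Phys. France \textbf{47}, 1857 (1986).
\bibitem{CKH} C. Cortes, A. Krogh, and J. A. Hertz, J. Phys. A \textbf{20}, 4449 (1987).
\bibitem{Gutfreund} H. Gutfreund, Phys. Rev. A \textbf{37}, 570 (1988).
\bibitem{AF} D. J. Amit and S. Fusi, Neural Comput. \textbf{6}, 957 (1994).
\bibitem{BF} M. K. Benna and S. Fusi, Computational principles of biological memory, arXiv:1507.07580.
\bibitem{MRZ} E. Marinari, S. Rossi, and F. Zamponi, Dreaming improves memorization in a Hopfield model with bounded synaptic strength, arXiv:2603.09384.
\bibitem{LG} S. Lahiri and S. Ganguli, Adv. Neural Inf. Process. Syst. \textbf{26}, 1034 (2013).
\bibitem{Shamir} O. Shamir, Fundamental limits of online and distributed algorithms for statistical learning and estimation, arXiv:1311.3494.
\bibitem{BBS} G. Brown, M. Bun, and A. Smith, Strong memory lower bounds for learning natural models, arXiv:2206.04743.
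\bibitem{CPP} X. Chen, C. Papadimitriou, and B. Peng, Memory bounds for continual learning, arXiv:2204.10830.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, Communication complexity of estimating correlations, arXiv:1901.09100.
\bibitem{GSTW} U. Girish, M. Sinha, A. Tal, and K. Wu, Fourier growth of communication protocols for XOR functions, in \emph{Proc. FOCS} (2023).
\bibitem{Erdos} P. Erd\H{o}s, Israel J. Math. \textbf{2}, 183 (1964).
\bibitem{CCL} J.-Y. Cai, A. Condon, and R. J. Lipton, Theor. Comput. Sci. \textbf{103}, 25 (1992).
\bibitem{HHR} J. Haz{\l}a, T. Holenstein, and A. Rao, Forbidden subgraph bounds for parallel repetition and the density Hales-Jewett theorem, arXiv:1604.05757.
\bibitem{DO} S. Diederich and M. Opper, Phys. Rev. Lett. \textbf{58}, 949 (1987).
\bibitem{Esseen} C. G. Esseen, Z. Wahrscheinlichkeitstheorie verw. Geb. \textbf{9}, 290 (1968).
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces} (Springer, 1991), Theorem 3.18.
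\end{thebibliography}

\onecolumngrid
\appendix

\section{Tools}
\label{app:tools}

We use two classical inequalities, in which $C$ is an absolute constant.

\emph{Esseen's inequality}~\cite{Esseen}. Let $X_j$ be independent real random variables, let $X_j'$ be independent copies, and let $I$ be a closed interval of length $r>0$. Then
\begin{equation}
\Prob\Big(\sum_jX_j\in I\Big)\le C\Big(\sum_j\E\min\{1,(X_j-X_j')^2/r^2\}\Big)^{-1/2}.
\label{eq:esseen}
\end{equation}

\emph{Sudakov's inequality}~\cite{LT}. Let $\mathcal V\subset\Real^n$ be finite and nonempty. Let $g=\E\max_{v\in\mathcal V}\langle X,v\rangle$ be its Gaussian width, where $X$ is a standard Gaussian vector. Then $\mathcal V$ is covered by at most $\exp(Cg^2/r^2)$ Euclidean balls of radius $r$ with centers in $\mathcal V$.

We also need the following form of the bound of Ref.~\cite{HLPS}.

\begin{lemma}
\label{lem:comm}
Two parties hold independent standard Gaussian vectors $X,Y\in\Real^n$ and exchange at most $d$ bits by a deterministic interactive protocol with transcript $\Pi$. For every square-integrable function $D$ of $(X,\Pi)$ and every $c\in[-1,1]^n$,
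\begin{equation}
\Big|\E\Big[D\sum_lc_lX_lY_l\Big]\Big|\le\sqrt{2d\,\E D^2}.
\end{equation}
\end{lemma}

\begin{proof}
The left side is convex in $c$, so we may take $c\in\{\pm1\}^n$. After changing the signs of some coordinates of $X$, we may take $c=\one$.

Each event $\{\Pi=\pi\}$ is a product set, so $X$ and $Y$ are independent given $\Pi$. Put $U=\E[XX^\T\mid\Pi]$, $\bar Y=\E[Y\mid\Pi]$ and $V=\mathrm{Cov}(Y\mid\Pi)$. The matrices $U,V$ are almost surely positive definite, and
\begin{equation}
n=\E\langle X,Y\rangle^2=\E\,\mathrm{tr}(UV)+\E\langle X,\bar Y\rangle^2.
\end{equation}
Applying $t\ge1+\ln t$ to the eigenvalues of $UV$ gives $\mathrm{tr}(UV)\ge n+\ln\det U+\ln\det V$. Let $\mathsf h$ denote differential entropy. A Gaussian maximizes $\mathsf h$ at given second moments, and at given covariance. Therefore
\begin{equation}
\tfrac12\E[\ln\det U+\ln\det V]\ge\mathsf h(X\mid\Pi)+\mathsf h(Y\mid\Pi)-\mathsf h(X)-\mathsf h(Y)=\mathsf h(X,Y\mid\Pi)-\mathsf h(X,Y)\ge-d\ln2.
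\end{equation}
It follows that $\E\langle X,\bar Y\rangle^2\le2d$. Since $\E[D\langle X,Y\rangle]=\E[D\langle X,\bar Y\rangle]$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Separation of signal and noise}
\label{app:noise}

This appendix and the next two prove Theorem~\ref{thm:lower}. Put
\begin{equation}
\kappa=\frac{NRb}{MW}.
\end{equation}
The assumptions $M\le N$ and $b\ge\log_2N$ give
\begin{equation}
1\le\log_2N\le b\le\kappa W\le\kappa M\le\kappa N.
\label{eq:scales}
\end{equation}
Fix an integer $L\ge2$. From now on $C$ denotes constants that depend only on $K$ and $\rho$. We write $o(1)$ for quantities that tend to zero as $\kappa\to0$ at fixed $K,\rho,L$, uniformly in everything else. We will prove
\begin{equation}
\Err\ge\es-C/\sqrt L-o(1).
\label{eq:goal}
\end{equation}
The theorem follows by choosing first $L$ large and then $\kappa$ small.

Fix a schedule, a rule and a neuron $i$. We index examples by $\nu=(\gamma,a)$. Write $x=(\xi_i^\nu)_\nu$ and, for $j\ne i$, write $y_j=(\xi_j^\nu)_\nu$ and $w_j=J_{ij}$. Then $w_j$ is a function of $(x,y_j)$. Until Appendix~\ref{app:game}, $x$ is a parameter and is not averaged over. For fixed $x$ the pairs $(y_j,w_j)$ are independent, and each $w_j$ takes at most $2^b$ values.

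We may assume that no coupling is ever zero. Indeed, there are finitely many data sets, so replacing the output $0$ of each $G_{ij}$ by a small enough positive number leaves every stable bit stable. By~\eqref{eq:scales} we may also assume $N-1>L$. By continuity, we can then multiply all the $w_j$ and $\theta_i$ by a positive factor, depending on $x$, so that
\begin{equation}
\sum_j\E v_j^2=L,\qquad\text{where}\quad v_j=\max\{-1,\min\{1,w_j\}\}.
\label{eq:norm}
\end{equation}
This changes neither the errors nor the synaptic states. With independent uniform signs $\tau_j$, define the signal and the noise by
\begin{equation}
u_j^\nu=\E[v_jy_j^\nu],\qquad u^\nu=\sum_ju_j^\nu,\qquad Z=\theta_i+\sum_jw_j\tau_j.
\end{equation}
We write $u^\gamma=(u^{\gamma a})_a\in\Real^K$.

\begin{lemma}
\label{lem:noise}
For every $x$ and every closed interval $I$,
\begin{align}
\Prob(Z\in I)&\le C(1+|I|)/\sqrt L,\label{eq:anti}\\
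\frac1M\sum_\gamma\E\,\ell(x^\gamma,h_i^\gamma)&\ge\frac1M\sum_\gamma\E\,\ell(x^\gamma,u^\gamma+Z\one)-\frac C{\sqrt L}-o(1).\label{eq:replace}
\end{align}
\end{lemma}

\begin{proof}
Given $w_j\tau_j$, an independent copy has the opposite sign with probability $1/2$. The sum in~\eqref{eq:esseen} with $r=1$ is therefore at least $L/2$. Covering $I$ by unit intervals gives~\eqref{eq:anti}.

Fix a smooth $\phi:\Real\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Then $\Prob(x^\nu h_i^\nu\le0)\ge\E\phi(x^\nu h_i^\nu)$, while~\eqref{eq:anti} gives
\begin{equation}
\E\phi\big(x^\nu(u^\nu+Z)\big)\ge\Prob\big(x^\nu(u^\nu+Z)\le0\big)-C/\sqrt L.
\end{equation}
It remains to show that the two expectations of $\phi$ differ by $o(1)$ on average over $\nu$. Following Lindeberg, replace $w_jy_j^\nu$ by $u_j^\nu+w_j\tau_j$, one $j$ at a time. By independence, the difference made by step $j$ is
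\begin{equation}
\Delta_{j\nu}=\E\psi(w_jy_j^\nu)-\E\psi(u_j^\nu+w_j\tau_j),
\end{equation}
where $\psi=\psi_{j\nu}$ is a deterministic function with $|\psi|,|\psi'|,|\psi''|\le C$.

Let $\psi_o(w)=(\psi(w)-\psi(-w))/2$. We have $|\psi_o(w_j)-\psi'(0)v_j|\le Cv_j^2$, by Taylor's formula if $|w_j|\le1$ and by boundedness otherwise. Put $\bar y_j^\nu=\E[y_j^\nu\mid w_j]$ and $\|v_j\|=(\E v_j^2)^{1/2}$. Then
\begin{equation}
\E\psi(w_jy_j^\nu)-\E\psi(w_j\tau_j)=\E[\bar y_j^\nu\psi_o(w_j)]=\psi'(0)u_j^\nu+O\big(\E[v_j^2|\bar y_j^\nu|]\big).
\end{equation}
Also $|\psi'(t+w_j\tau_j)-\psi'(0)|\le C(|t|+|v_j|)$ and $|u_j^\nu|\le\|v_j\|$, so
\begin{equation}
\E\psi(u_j^\nu+w_j\tau_j)-\E\psi(w_j\tau_j)=\psi'(0)u_j^\nu+O\big(|u_j^\nu|\,\|v_j\|\big).
\end{equation}
Subtracting, we obtain
\begin{equation}
|\Delta_{j\nu}|\le C\,\E[v_j^2|\bar y_j^\nu|]+C|u_j^\nu|\,\|v_j\|.
\label{eq:delta}
\end{equation}

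The covariance matrix of $y_j$ has norm at most $K$, so $\sum_\nu(u_j^\nu)^2\le K\|v_j\|^2$. Hence the average over $\nu$ of the second term in~\eqref{eq:delta} is at most $C\|v_j\|^2/\sqrt M$.

For the first term, fix $a$. The vector $y=(y_j^{\gamma a})_\gamma$ consists of $M$ independent uniform signs. For an event $\Omega$ with conditional mean $\bar y=\E[y\mid\Omega]$, Jensen's inequality gives
\begin{equation}
e^{|\bar y|^2}\le\E[e^{\langle\bar y,y\rangle}\mid\Omega]\le e^{|\bar y|^2/2}/\Prob(\Omega),
\qquad\text{so}\qquad|\bar y|^2\le2\ln\big(1/\Prob(\Omega)\big).
\end{equation}
The values of $w_j$ that have probability below $2^{-3b}$ have total probability at most $2^{-2b}\le N^{-2}$. For each of the other values, the average of $|\bar y_j^\nu|$ over $\nu$ is at most $C\sqrt{b/M}\le C\sqrt\kappa$. Using~\eqref{eq:scales} and~\eqref{eq:norm}, we conclude that
\begin{equation}
\frac1{KM}\sum_{\nu,j}|\Delta_{j\nu}|\le CL\sqrt\kappa+C/N=o(1).\qedhere
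\end{equation}
\end{proof}

\section{Structure of the signal}
\label{app:signal}

Cut the list of each session into $L$ consecutive \emph{segments} whose lengths differ by at most one. Write $x^e$ for the restriction of $x$ to segment $e$. A family is \emph{split} if its $K$ examples lie in $K$ different segments. A \emph{strategy} for a session assigns to each example $(\gamma,a)$ of each split family a real number $\hat\lambda_a^\gamma(x)$ that depends only on $x^e$, where $e$ is the segment containing $(\gamma,a)$.

\begin{lemma}
\label{lem:signal}
For each session there is a list of at most $\exp(CL^4\kappa W)$ strategies, with values in $[-N,N]$, such that the following holds for every $x$. In all but a fraction at most $1/L$ of the sessions, some strategy on the list satisfies
\begin{equation}
\sum_{\gamma\ \mathrm{split}}\|u^\gamma(x)-B\hat\lambda^\gamma(x)\|_\infty\le(K+o(1))W,
\label{eq:approx}
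\end{equation}
where the sum is over the split families of that session.
\end{lemma}

\begin{proof}
\emph{Step 1: Fourier expansion.} Expand the function $z\mapsto\sum_j\E[v_j\mid y_j^\gamma=z]$ on $\{\pm1\}^K$ as $\sum_{A\subseteq\{1,\dots,K\}}\lambda_A^\gamma\prod_{a\in A}z_a$. The coefficients depend on $x$ and satisfy $|\lambda_A^\gamma|\le N$. Put $\lambda_a^\gamma=\lambda_{\{a\}}^\gamma$ and $\lambda^\gamma=(\lambda_a^\gamma)_a$. Multiplying the expansion by $z$ and averaging over $\mu$ gives
\begin{equation}
\|u^\gamma-B\lambda^\gamma\|_\infty\le\sum_{|A|\ge2}|\lambda_A^\gamma|.
\label{eq:fourier}
\end{equation}
Given $\eta_j^\gamma$, the density of $y_j^\gamma$ with respect to the uniform law is $\prod_a(1+\rho\zeta_j^{\gamma a})$. Also, $v_j$ is independent of $\eta_j^\gamma$ given $y_j^\gamma$. Hence
\begin{equation}
\lambda_A^\gamma=\sum_j\E[v_j\Psi_{jA}^\gamma],\qquad
\Psi_{jA}^\gamma=\prod_{a\in A}\frac{\eta_j^\gamma\zeta_j^{\gamma a}}{1+\rho\zeta_j^{\gamma a}}\prod_{a\notin A}\frac1{1+\rho\zeta_j^{\gamma a}}.
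\label{eq:psi}
\end{equation}
Note that $\E\Psi_{jA}^\gamma=0$ for $A\ne\emptyset$.

Represent the noise as $\zeta_j^\nu=\mathrm{sgn}(Y_j^\nu+t_\rho)$, with independent standard Gaussians $Y_j^\nu$ and a suitable constant $t_\rho$. The functions $\zeta_j^\nu/(1+\rho\zeta_j^\nu)$ and $\E[Y_j^\nu\mid\zeta_j^\nu]$ are nonzero centered functions of one binary variable, so the first is a constant $c_\rho$ times the second. Thus, in an expectation whose other factors depend on the $Y_j^\nu$ only through the $\zeta_j^\nu$, we may make the replacement
\begin{equation}
\frac{\zeta_j^{\gamma a}}{1+\rho\zeta_j^{\gamma a}}\ \longrightarrow\ c_\rho Y_j^{\gamma a}
\label{eq:gauss}
\end{equation}
for any of the indices $a\in A$ in~\eqref{eq:psi}.

\emph{Step 2: restriction to one session.} Let $y_j^{\le k}$ be the part of $y_j$ in the first $k$ sessions, and put
\begin{equation}
D_{jk}=\E[v_j\mid y_j^{\le k}]-\E[v_j\mid y_j^{\le k-1}].
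\end{equation}
Different sessions have independent data. Therefore $D_{jk}$ is determined by $x$ and by the states of synapse $(i,j)$ at the start and at the end of session $k$. For the same reason,
\begin{equation}
\lambda_A^\gamma=\sum_j\E[D_{jk}\Psi_{jA}^\gamma]\qquad\text{for $\gamma$ in session $k$ and $A\ne\emptyset$}.
\label{eq:mart}
\end{equation}
Martingale differences are orthogonal, so $\sum_{j,k}\E D_{jk}^2\le L$ by~\eqref{eq:norm}. Call session $k$ \emph{light for $x$} if $\sum_j\E D_{jk}^2\le L^2W/M$. At most a fraction $1/L$ of the $M/W$ sessions are not light. For a light session, the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_j\sqrt{Rb\,\E D_{jk}^2}\le\sqrt{NRb\,L^2W/M}=L\sqrt\kappa\,W.
\label{eq:light}
\end{equation}

\emph{Step 3: the higher coefficients are small.} Let session $k$ be light for $x$. Fix $A$ with $|A|\ge2$, two distinct elements $a,a'\in A$, and a segment $e$ of the session. Let $\Gamma$ be the set of split families $\gamma$ with $(\gamma,a)\in e$. By~\eqref{eq:mart},
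\begin{equation}
\sum_{\gamma\in\Gamma}|\lambda_A^\gamma|=\sum_j\E\Big[D_{jk}\sum_{\gamma\in\Gamma}\mathrm{sgn}(\lambda_A^\gamma)\Psi_{jA}^\gamma\Big].
\end{equation}
In term $j$, apply~\eqref{eq:gauss} to $a$ and $a'$. Then condition on all the archetype bits at site $j$ and on all the Gaussians at that site except $Y=(Y_j^{\gamma a})_{\gamma\in\Gamma}$ and $X=(Y_j^{\gamma a'})_{\gamma\in\Gamma}$. The inner sum becomes $\sum_\gamma c_\gamma X_\gamma Y_\gamma$, with constants $|c_\gamma|\le C$.

The examples $(\gamma,a')$ lie outside $e$, because the families are split. So the holder of $Y$ can run the synapse through segment $e$, and the holder of $X$ can run it at all other times. They hand over the state twice in each pass, using $2Rb$ bits in all. At the end the holder of $X$ knows $D_{jk}$. Lemma~\ref{lem:comm}, followed by Jensen's inequality to remove the conditioning, bounds term $j$ by $C(Rb\,\E D_{jk}^2)^{1/2}$. We sum over $j$ using~\eqref{eq:light}, and then over $e$ and $A$. By~\eqref{eq:fourier},
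\begin{equation}
\sum_{\gamma\ \mathrm{split}}\|u^\gamma-B\lambda^\gamma\|_\infty\le CL^2\sqrt\kappa\,W.
\label{eq:higher}
\end{equation}

\emph{Step 4: the linear coefficients lie in a small set.} Fix a segment $e$ of session $k$ and a value of $x^e$. Let $e^\circ$ be the set of examples in $e$ that belong to split families. Define the finite set
\begin{equation}
\mathcal V_e(x^e)=\Big\{\big(\lambda_a^\gamma(\tilde x)\big)_{(\gamma,a)\in e^\circ}\ :\ \tilde x^e=x^e,\ \text{session $k$ is light for $\tilde x$}\Big\}.
\end{equation}
Suppose that it is nonempty. We claim that its Gaussian width $g$ is at most $CL\sqrt\kappa\,W$.

Let $X$ be a new standard Gaussian vector indexed by $e^\circ$, independent of the data. Let $\tilde x(X)$ be the first $\tilde x$, in some fixed order, that attains the maximum in the definition of $g$. By~\eqref{eq:mart},
\begin{equation}
g=\sum_j\E\Big[\tilde D_j\sum_{(\gamma,a)\in e^\circ}X_{\gamma a}\Psi_{j\{a\}}^\gamma\Big],
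\end{equation}
where $\tilde D_j$ is $D_{jk}$ evaluated at the parameter $\tilde x(X)$, and the expectation now includes $X$. In term $j$ apply~\eqref{eq:gauss}. Then condition on the archetype bits at site $j$ and on all the Gaussians at that site except $Y=(Y_j^\nu)_{\nu\in e^\circ}$. A split family has at most one example in $e$, so the inner sum becomes $\sum_\nu c_\nu X_\nu Y_\nu$, with constants $|c_\nu|\le C$.

The holder of $Y$ can run the synapse through segment $e$ without knowing $X$, because $\tilde x(X)$ always equals the fixed vector $x^e$ on that segment. The holder of $X$ knows $\tilde x(X)$, runs the synapse at all other times, and learns $\tilde D_j$ after an exchange of $2Rb$ bits. As before, Lemma~\ref{lem:comm} bounds term $j$ by $C(Rb\,\E\tilde D_j^2)^{1/2}$. The session is light for every value of $\tilde x(X)$, so $\sum_j\E\tilde D_j^2\le L^2W/M$. The claim follows as in~\eqref{eq:light}.

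\emph{Step 5: the list.} By Sudakov's inequality, $\mathcal V_e(x^e)$ is covered by $n_0=\lfloor\exp(CL^3\kappa W)\rfloor$ balls of radius $\sqrt{W/L}$ centered in it. For each $e$ and $x^e$, number the centers from $1$ to $n_0$, allowing repetitions. If the set is empty, use zero vectors. A choice of one number for each of the $L$ segments defines a strategy, which answers $x^e$ with the center that bears the chosen number. This gives a list of $n_0^L$ strategies with values in $[-N,N]$.

If the session is light for $x$, choose in every segment the center nearest to the coefficients of $x$. Then $\sum_{\gamma\ \mathrm{split}}|\lambda^\gamma-\hat\lambda^\gamma|^2\le W$, and hence $\sum_{\gamma\ \mathrm{split}}|\lambda^\gamma-\hat\lambda^\gamma|\le W$. Since $B$ has norm at most $K$, this and~\eqref{eq:higher} prove~\eqref{eq:approx}.
\end{proof}

\section{Average over the remaining disorder}
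\label{app:game}

We now average over $x$.

\begin{lemma}
\label{lem:game}
There is $c_L>0$, depending only on $K,\rho,L$, with the following property. For a session with $W'$ split families and any finite nonempty set $\mathcal S$ of strategies,
\begin{equation}
\E\min_{\hat\lambda\in\mathcal S}\frac1W\sum_{\gamma\ \mathrm{split}}\ell\big(x^\gamma,B\hat\lambda^\gamma(x)\big)\ge\frac{W'}W\es-\frac2L-|\mathcal S|e^{-c_LW}.
\end{equation}
\end{lemma}

\begin{proof}
The segments are correlated through the archetype bits $\eta^\gamma=\eta_i^\gamma$. We remove this correlation by reweighting. Put
\begin{equation}
\omega_\gamma=\frac{\mu(x^\gamma)}{\mu_{\eta^\gamma}(x^\gamma)},\qquad
\mathcal L_{\hat\lambda}=\sum_{\gamma\ \mathrm{split}}\omega_\gamma\,\ell\big(x^\gamma,B\hat\lambda^\gamma(x)\big).
\end{equation}
Bayes' formula gives $\E[\omega_\gamma\mid x]=1$. The minimizing strategy in the statement is a function of $x$, so inserting the weights leaves its expected loss unchanged. The left side is therefore at least $W^{-1}\E\min_{\mathcal S}\mathcal L_{\hat\lambda}$. Since $\mathcal L_{\hat\lambda}\ge0$, a union bound reduces the lemma to showing that, for each fixed $\eta$ and $\hat\lambda$,
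\begin{equation}
\pi:=\Prob\big(\mathcal L_{\hat\lambda}\le W'\es-2W/L\ \big|\ \eta\big)\le e^{-c_LW}.
\label{eq:pi}
\end{equation}

Given $\eta$, all the bits of $x$ are independent. Draw $m$ independent copies of each of the $L$ vectors $x^e$, with $m$ to be chosen. Selecting one copy of each gives $m^L$ combinations. Let $\Omega$ be the event that the inequality inside~\eqref{eq:pi} holds for all of them. Replicate the segments one at a time. By Jensen's inequality, at each step the probability of the event is at least the $m$th power of its previous value. Hence
\begin{equation}
\Prob(\Omega)\ge\pi^{m^L}.
\label{eq:box}
\end{equation}

Fix the copies and a split family $\gamma$. For $z=\pm1$, let $f_a(z)$ be the fraction of the copies of the segment containing $(\gamma,a)$ in which $x^{\gamma a}=z$. Put
\begin{equation}
\Theta_\gamma=\prod_{a=1}^K\ \min_{z=\pm1}\frac{2f_a(z)}{1+\rho\eta^\gamma z}\in[0,1].
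\end{equation}
We claim that the term $\gamma$ of $\mathcal L_{\hat\lambda}$, averaged over the $m^L$ combinations, is at least $\Theta_\gamma\es$. This is trivial if $\Theta_\gamma=0$. Otherwise, independently for each $a$ and $z$, let $\Lambda_a(z)$ be the value of $\hat\lambda_a^\gamma$ on a uniformly chosen copy with $x^{\gamma a}=z$. The $K$ examples lie in different segments, whose copies are selected independently. The average therefore equals
\begin{equation}
\sum_{z\in\{\pm1\}^K}\Big(\prod_af_a(z_a)\Big)\frac{\mu(z)}{\mu_{\eta^\gamma}(z)}\,\E_\Lambda\ell\big(z,B\Lambda(z)\big)
\ \ge\ \Theta_\gamma\,\E_\Lambda\sum_z\mu(z)\,\ell\big(z,B\Lambda(z)\big)\ \ge\ \Theta_\gamma\es,
\end{equation}
by the definition~\eqref{eq:floor}. This proves the claim.

On $\Omega$ we thus have $\es\sum_\gamma\Theta_\gamma\le W'\es-2W/L$, which implies $\sum_\gamma(1-\Theta_\gamma)\ge2W/L$. The $\Theta_\gamma$ are independent. By the law of large numbers we can choose $m=m(K,\rho,L)$ with $\E(1-\Theta_\gamma)\le1/L$. Hoeffding's inequality gives $\Prob(\Omega)\le e^{-2W/L^2}$. Together with~\eqref{eq:box}, this proves~\eqref{eq:pi} with $c_L=2/(L^2m^L)$.
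\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:lower}]
For each session, take the list of Lemma~\ref{lem:signal}. Let $\mathcal S$ consist of all the strategies $\hat\lambda^\gamma+tB^{-1}\one$, with $\hat\lambda$ on the list and $t$ an integer with $|t|\le KN+1$. By~\eqref{eq:scales}, $|\mathcal S|\le\exp(CL^4\kappa W)$ and $W\ge1/\kappa$. Hence $|\mathcal S|e^{-c_LW}=o(1)$.

Fix $x$, and consider a session and a strategy for which~\eqref{eq:approx} holds. The fields $u^{\gamma a}+Z$ and $(B\hat\lambda^\gamma)_a+\lfloor Z\rfloor$ can give different losses only if
\begin{equation}
|u^{\gamma a}+Z|\le1+\|u^\gamma-B\hat\lambda^\gamma\|_\infty.
\end{equation}
By~\eqref{eq:anti} and~\eqref{eq:approx}, the probabilities of these events sum to at most $(C/\sqrt L+o(1))W$. Since $\|B\hat\lambda^\gamma\|_\infty\le KN$, clipping $\lfloor Z\rfloor$ to $[-KN-1,KN+1]$ changes no loss. After clipping, every value of $Z$ yields a member of $\mathcal S$. Therefore
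\begin{equation}
\frac1W\sum_{\gamma\ \mathrm{in\ session}}\E_Z\,\ell(x^\gamma,u^\gamma+Z\one)\ge\min_{\hat\lambda\in\mathcal S}\frac1W\sum_{\gamma\ \mathrm{split}}\ell\big(x^\gamma,B\hat\lambda^\gamma(x)\big)-\frac C{\sqrt L}-o(1).
\end{equation}
The remaining sessions form a fraction at most $1/L$, and for them this inequality fails by at most $1$. We average over the sessions and over $x$, and apply~\eqref{eq:replace} and Lemma~\ref{lem:game}. If a fraction $\chi$ of all families is split, the expected error at neuron $i$ is at least
\begin{equation}
\chi\,\es-C/\sqrt L-o(1).
\end{equation}
In a uniformly random order, two given examples of a session fall in the same segment with probability at most $1/L$. Thus $\E\chi\ge1-K^2/L$. Averaging over the schedule and over $i$ proves~\eqref{eq:goal}.
\end{proof}

\section{Bounds on the error floor}
\label{app:floor}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
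Any $\Lambda_a$ can be written as $\Lambda_a(z)=d_a+\lambda_az$. With $t=Bd$,
\begin{equation}
z_a\big(B\Lambda(z)\big)_a=\lambda_a+z_a\Xi_a,\qquad\Xi_a=t_a+q\sum_{a'\ne a}\lambda_{a'}z_{a'}.
\label{eq:stab}
\end{equation}
For Hebb's rule this is at least $1-(K-1)q$, which proves the first claim.

Suppose that~\eqref{eq:stab} is positive for every $a$ at the four points $z=\pm\one$ and $z=\pm(\one-2\mathbf e_a)$, where $\mathbf e_a$ is the $a$th basis vector. Adding the inequalities at $z$ and $-z$ removes $t_a$ and gives $\lambda_a\pm q\sum_{a'\ne a}\lambda_{a'}>0$ for both signs. Summing over $a$ gives $(1\pm(K-1)q)\sum_a\lambda_a>0$, which forces $(K-1)q<1$. So if $(K-1)q\ge1$, at least one of these pairs $(z,a)$ is an error. Each of the points has $\mu(z)\ge p(1-p)^{K-1}/2$, which proves the second claim.

For the third, condition on the archetype bit $\eta$, so that the $z_a$ are independent. Hebb's rule errs at $a$ only if $z_a\ne\eta$ or $\eta\sum_{a'\ne a}z_{a'}<0$. Hoeffding's inequality then gives $\es\le p+e^{-(K-1)q/2}$.

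Conversely, take any $\Lambda$ and order the indices so that $|\lambda_1|\ge\dots\ge|\lambda_K|$. If $|\Xi_a|\ge|\lambda_a|$, one of the two values of $z_a$ makes~\eqref{eq:stab} nonpositive. The bit $z_a$ is independent of $\Xi_a$ and takes each value with probability at least $p$. The error at $a$ therefore has probability at least $p-\Prob(|\Xi_a|<|\lambda_a|)$. The last probability vanishes if $\lambda_a=0$. Otherwise apply~\eqref{eq:esseen} with $r=2|\lambda_a|$. Each index $a'<a$ contributes at least $2p(1-p)q^2$ to the sum, so the probability is at most $C_\rho/\sqrt a$, where the case $a=1$ is covered by taking $C_\rho\ge1$. Averaging over $a$ gives $\es\ge p-2C_\rho/\sqrt K$.
\end{proof}

\section{Analysis of the explicit rules}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $M\le N/4$, since otherwise the bounds are trivial for $C\ge4$.

\emph{The diluted population rule.} Each synapse keeps two integer accumulators, one for each of the two terms in~\eqref{eq:pop}. Their absolute values are at most $K^2M$, so they fit in $b/2$ bits if $C_0$ is large. The other bits hold the running sums $S_i^\gamma,S_j^\gamma$ of
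\begin{equation}
n_1=\Big\lfloor\frac b{4\lceil\log_2(2K+1)\rceil}\Big\rfloor\ge\frac bC
\end{equation}
families. At the end of a pass the synapse adds the products $S_i^\gamma S_j^\gamma$ to the second accumulator, clears the sums, and turns to $n_1$ other families. It can therefore treat $n=\min\{W,Rn_1\}$ families in each session. Put
\begin{equation}
\Gamma_{ij}=\{\gamma:\ (\gamma-i-j)\bmod W\in\{0,\dots,n-1\}\},\qquad J_{ij}=\sum_{\gamma\in\Gamma_{ij}}J_{ij}^\gamma,\qquad\theta_i=0.
\end{equation}
This rule is symmetric. Since $W\le N/4$, the number $n_{i\gamma}$ of indices $j\ne i$ with $\gamma\in\Gamma_{ij}$ satisfies
\begin{equation}
n_{i\gamma}\ge n\lfloor N/W\rfloor-1\ge nN/(2W).
\end{equation}

Condition on the examples at site $i$. The terms of the field $h_i^{\gamma a}$ are then independent. Its mean is $n_{i\gamma}\xi_i^{\gamma a}$, because $\xi_j^\gamma$ has covariance $B$. Its variance is at most $\sum_j\E[J_{ij}^2\mid\xi_i]$. The terms $J_{ij}^\gamma$ are orthogonal and $\E(J_{ij}^\gamma)^2=K$, so this variance has expectation at most $NKnM/W$. Chebyshev's inequality gives
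\begin{equation}
\Prob(\xi_i^{\gamma a}h_i^{\gamma a}\le0)\le\frac{NKnM/W}{(nN/2W)^2}=\frac{4KMW}{Nn},
\end{equation}
which proves~\eqref{eq:up1}.

If the network is placed in the archetype, the conditional mean of the field is
\begin{equation}
n_{i\gamma}\,\rho\,(\xi_i^\gamma)^\T B^{-1}\one=\frac{n_{i\gamma}\,\rho\,S_i^\gamma}{1+(K-1)q}.
\end{equation}
For a new example this is multiplied by $\rho$. The bound on the variance is unchanged. Since $|S_i^\gamma|\ge1$ whenever $S_i^\gamma\ne0$, the same use of Chebyshev's inequality proves the last statement of the theorem.

\emph{The best additive rule.} Let $\Lambda$ attain the minimum in~\eqref{eq:floor}, and use the rule~\eqref{eq:additive} without biases. It needs $2K$ counters, updated during the first pass of each session. For each $a$ and $z=\pm1$, one counter adds up $\xi_j^{\gamma a}$ over the families with $\xi_i^{\gamma a}=z$. These fit in $b$ bits if $C_0$ is large. Given the examples at site $i$, the vector $h_i^\gamma$ has mean $(N-1)B\Lambda(\xi_i^\gamma)$, and each component has variance at most $CNM$. The positive values of $z_a(B\Lambda(z))_a$ are finite in number, and hence bounded below. By Chebyshev's inequality, a bit that is stable in~\eqref{eq:floor} is unstable in the network with probability at most $CM/N$. This proves~\eqref{eq:up2}.
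\end{proof}

\end{document}
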